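\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{assumption}[proposition]{Assumption}
\newcommand{\reals}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}

\title{The Precision Needed in Strong Convexity Estimates\\ for the Fast Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fast gradient method converges at the rate $(1-\sqrt{\mu/L})^k$ when it is tuned with the strong convexity parameter $\mu$. Barr\'e and d'Aspremont showed that this rate survives if $\mu$ is replaced by decreasing upper estimates $\mu_k$ that approach it like $1/k^2$. We show that the estimates need not approach $\mu$, and we find the exact condition. Their algorithm keeps the rate on all composite problems if and only if $\sum_k(\mu_k-\bar\mu)_+<\infty$, for an explicit threshold $\bar\mu>\frac{25}{16}\mu$. In the momentum form of the method, the estimates may vary arbitrarily in $[\frac{9}{16}\mu,\frac{25}{16}\mu]$, and neither constant can be improved uniformly in $L/\mu$. We also prove that Polyak estimates asymptotically give the contraction factor $(1-\sqrt{\mu/L})^{2}$ on nondegenerate problems.
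\end{abstract}

\section{Introduction}
Consider the composite problem
\begin{equation}\label{eq:pb}
\min_{x\in\reals^n} f(x):=h(x)+\psi(x),
\end{equation}
with $h$ an $L$-smooth and $\mu$-strongly convex function and $\psi$ a convex penalty. The proximal gradient method reduces the primal gap like $(1-\mu/L)^k$. The accelerated proximal gradient method (APG) achieves
\begin{equation}\label{eq:fast}
f(y_k)-f^*=O\Big(\big(1-\sqrt{\mu/L}\big)^k\Big),
\end{equation}
but its momentum depends on $\mu$ \cite{Nest18}. Curvature measured along the iterates bounds $\mu$ from above, whereas the classical proof of~\eqref{eq:fast} needs a bound from below.

Barr\'e and d'Aspremont \cite{BA19} asked how precise upper estimates must be for~\eqref{eq:fast} to hold. Their main result is that it holds for their algorithm AdaptAPG when $(\mu_k)$ is nonincreasing and
\begin{equation}\label{eq:old}
0\le\mu_k-\mu\le\frac{1-\sqrt{\mu_0/L}}{3\sqrt{\mu_0/L}}\,\frac{\mu}{(k+1)^2},\qquad k\ge1 .
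\end{equation}
They left two points open: the robustness of the simpler momentum form of APG, and the behavior of both algorithms with an estimate derived from Polyak steps. For the momentum form with $\psi=0$, Barr\'e, Taylor and d'Aspremont \cite[Lemmas 3 and 8]{BTA20} later obtained the contraction factor $1-\mu/L$ for arbitrary estimates, and $(1+(\mu/L)^{3/4})^{-1}$ for estimates in $[\mu,\sqrt{\mu L}]$. They proved the latter factor for Polyak estimates as well. For a secant estimate, Cavalcanti, Lessard and Wilson \cite{CLW25} proved the slow rate globally and an accelerated rate locally.

More is known when the parameters are constant. For the heavy ball equation with friction $\gamma$, the decay exponents $2\gamma/3$ and $\gamma-\sqrt{\gamma^2-4\mu}$ appear in \cite{ADR22,DSZ23}. For exactly tuned APG with $\psi=0$, the worst-case factor is $1-(\frac43+o(1))\sqrt{\mu/L}$ \cite{Gan22,PS26}. Li and Wang \cite{LW26} prove a linear rate on~\eqref{eq:pb} for every constant momentum in $[0,1)$. Other work changes the algorithm. With $\mu$ known, this gives faster composite methods \cite{Ush25,UTDT26}. With $\mu$ unknown, rates $\exp(-ck\sqrt{\mu/L})$ for an absolute constant $c$ are obtained by restarts using $f^*$ \cite{RA17}, and recently without restarts or $f^*$ \cite{KVDG26}. These results do not determine which sequences of estimates preserve~\eqref{eq:fast}.

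We answer this question, with the following results.
\begin{itemize}
\item We replace~\eqref{eq:old} by a necessary and sufficient condition, valid for every condition number. With nonincreasing upper estimates, AdaptAPG satisfies~\eqref{eq:fast} on all problems~\eqref{eq:pb} if and only if $\sum_k(\mu_k-\bar\mu)_+<\infty$, where $\bar\mu>\frac{25}{16}\mu$ is explicit (Proposition~\ref{prop:main}). A permanent overestimate by $56\%$ is thus allowed.
\item For the momentum form, we also remove the requirements that the estimates be monotone and that they be upper bounds. Any sequence in $[\frac9{16}\mu,\frac{25}{16}\mu]$ gives $f(y_k)-f^*\le5(1-\sqrt{\mu/L})^k(f(x_0)-f^*)$. For estimates in $[\frac9{16}\mu,M]$ with $M\ge\bar\mu$, we determine the worst case at every iteration within a factor $5$ (Proposition~\ref{prop:window}). We also find the exact leading exponent for every interval of relative errors (Proposition~\ref{prop:exponent}).
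\item With Polyak estimates, both algorithms asymptotically attain the square of the contraction factor in~\eqref{eq:fast}, from any starting point, when the problem is nondegenerate at its solution (Proposition~\ref{prop:polyak}).
\end{itemize}

\subsection*{Notation}
Throughout, $0<\mu<L$, the function $\psi$ is proper, closed and convex, and $x_0\in\dom\psi$. The minimizer of $f$ is $x^*$, and $f^*=f(x^*)$. We write
\begin{equation}\label{eq:T}
T_L(y)=\argmin_{x\in\reals^n}\; h(y)+\nabla h(y)^T(x-y)+\frac L2\|x-y\|^2+\psi(x)
\end{equation}
and $g_L(y)=L(y-T_L(y))$. The optimal value in~\eqref{eq:T} is denoted by $f_L(y)$. We set
\[
q=\mu/L,\qquad \sigma=\sqrt q,\qquad \omega=\sqrt{1-\sigma}.
\]
All estimates $\mu_k$ lie in $(0,L]$, and $\tau_k=\sqrt{\mu_k/L}$. Our upper bounds hold along each trajectory, so the estimates may depend on past iterates.

We call the problem \emph{normalized} when
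\[
L=1,\quad x^*=0,\quad h(0)=\psi(0)=0,\quad \nabla h(0)=0,\quad \psi\ge0 .
\]
Any problem can be normalized: move the linear function $\nabla h(x^*)^T(x-x^*)$ from $h$ to $\psi$, subtract constants, translate by $x^*$, and divide the functions and the estimates by $L$. This only translates the iterates of the algorithms below. Unless stated otherwise, proofs are written for normalized problems, where $\mu=q$ and $\mu_k=\tau_k^2$.

\section{Nesterov Acceleration with an Inexact Strong Convexity Parameter}

\subsection{APG with a Fixed Estimate}
To locate an exact threshold, we need a descent inequality that loses nothing on the quadratic $\frac\mu2\|x\|^2$. Subtracting this quadratic from $h$ is a standard device in tight analyses of momentum methods, see e.g.\ \cite{CHVL18}. We also dilate the remainder. This turns $T_L$ into the proximal gradient step of another convex problem with the same penalty.

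\begin{lemma}\label{lem:dil}
For a normalized problem, let $h_0=h-\frac q2\|\cdot\|^2$ and
\[
F(y)=(1-q)\,h_0\Big(\frac y{1-q}\Big)+\psi(y).
\]
For all $x\in\reals^n$, $y\in\dom\psi$ and $\theta\in[0,1]$,
\begin{gather}
0\le F(y)\le f(y)\le F(y)+\tfrac q2\|y\|^2,\label{eq:sandwich}\\
F(T_L(x))+\tfrac12\|T_L(x)-\theta y\|^2\le\theta F(y)+\tfrac12\|(1-q)x-\theta y\|^2.\label{eq:descent}
\end{gather}
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:dil}.
\end{proof}

To an estimate $m\in[\mu,L]$ we associate
\begin{equation}\label{eq:r}
\tau=\sqrt{\frac mL},\qquad \zeta=\sqrt{\frac{m-\mu}{L-\mu}},\qquad
\beta(m)=\frac{1-\tau}{1+\tau},\qquad r(m)=\frac{(1-q)(1+\zeta)}{1+\tau}.
\end{equation}
Here $\beta(m)$ is the momentum of APG tuned with $m$, and $r(m)$ is the larger characteristic root of this method on $\frac\mu2x^2$. Our contraction factor and our threshold are
\begin{equation}\label{eq:mubar}
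\rho(m)=\max\Big\{1-\sqrt{m/L},\;r(m)^2\Big\},\qquad
\boxed{\;\bar\mu=\frac{(3+2\omega)^2}{(1+\omega)^4}\,\mu\;}
\end{equation}
The ratio $\bar\mu/\mu$ is about $1.94$, $1.66$ and $1.57$ for $L/\mu=10$, $10^2$ and $10^4$.

\begin{lemma}\label{lem:r}
Let $p(t)=t-qt/(1-t)$, which is strictly decreasing on $[1-\sigma,1)$.
\begin{enumerate}
\item[(i)] The function $r$ is increasing, takes values in $[1-\sigma,1-q]$, and satisfies $p(r(m))=(1-q)\beta(m)$.
\item[(ii)] We have $\bar\mu>\frac{25}{16}\mu$. For $m\in[\mu,L]$, the inequality $r(m)^2\le1-\sigma$ holds if and only if $m\le\bar\mu$.
\item[(iii)] There is $c_1=c_1(\mu,L)>0$ such that, whenever $\bar\mu\le m\le L$,
\[
c_1(m-\bar\mu)\le\log\frac{r(m)^2}{1-\sigma}\le3\,\frac{\sqrt m-\sqrt{\bar\mu}}{\sqrt L}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:r}.
\end{proof}

The next lemma shows that $\rho(m)$ controls one step of APG on every problem. The coefficients of its potential increase with $m$, which is what will allow the estimate to decrease during the run.

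\begin{lemma}\label{lem:step}
For a normalized problem and $m\in[\mu,L]$, let
\[
W_m(y,v)=(1+\zeta^2)F(y)+\frac{\zeta^2}2\|y\|^2+\frac{\tau^2}2\|v\|^2 .
\]
Given $y\in\dom\psi$ and $v\in\reals^n$, set $x=\frac{y+\tau v}{1+\tau}$, $y^+=T_L(x)$ and $w=\frac{y^+-(1-\tau)y}\tau$. Then
\[
W_m(y^+,w)\le\rho(m)\,W_m(y,v).
\]
\end{lemma}
\begin{proof}
Let $Q(u)=\|u-(1-\tau)y\|^2+\zeta^2\|u\|^2$ and $\theta=(1-\tau)/(1+\zeta^2)$. The difference $Q(u)-(1+\zeta^2)\|u-\theta y\|^2$ does not depend on $u$. Multiplying~\eqref{eq:descent} by $1+\zeta^2$ therefore gives
\[
W_m(y^+,w)=(1+\zeta^2)F(y^+)+\tfrac12Q(y^+)\le(1-\tau)F(y)+\tfrac12Q((1-q)x).
\]
Put $\ell=(1-q)/(1+\tau)$. Since $1-\zeta^2=(1-\tau^2)/(1-q)$, we have $1-\tau=\ell(1-\zeta^2)$, hence
\begin{equation}\label{eq:lin}
(1-q)x=\ell(y+\tau v),\qquad (1-q)x-(1-\tau)y=\ell(\tau v+\zeta^2y).
\end{equation}
With $a=\tau v$ and $b=\zeta y$, this yields
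\[
Q((1-q)x)=\ell^2\big(\|a+\zeta b\|^2+\|b+\zeta a\|^2\big)\le\ell^2(1+\zeta)^2\big(\|a\|^2+\|b\|^2\big).
\]
The claim follows because $\ell(1+\zeta)=r(m)$ and $F\ge0$.
\end{proof}

\subsection{APG with Decreasing Upper Estimates}
In this subsection we show that only the part of the estimates lying above $\bar\mu$ matters for~\eqref{eq:fast}. We assume
\begin{equation}\label{eq:mono}
L\ge\mu_0\ge\mu_1\ge\mu_2\ge\dots\ge\mu .
\end{equation}
Algorithm~\ref{alg:adapt} is Algorithm 3 of \cite{BA19}, with the minimizer of its estimate function written explicitly (see Appendix~\ref{ap:useful}).

\begin{algorithm}[h]
\caption{AdaptAPG \cite{BA19}}\label{alg:adapt}
\begin{algorithmic}
\STATE \textbf{Input:} $x_0$, $L$, $(\mu_k)_{k\ge0}$. Set $y_0=v_0=x_0$ and $\gamma_0=\mu_0$.
\FOR{$k\ge1$}
\STATE $x_k=(y_{k-1}+\tau_kv_{k-1})/(1+\tau_k)$, where $\tau_k=\sqrt{\mu_k/L}$
\STATE $y_k=T_L(x_k)$
\STATE $\gamma_k=(1-\tau_k)\gamma_{k-1}+\tau_k\mu_k$
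\STATE $v_k=\big[(1-\tau_k)\gamma_{k-1}v_{k-1}+\tau_k(\mu_kx_k-g_L(x_k))\big]/\gamma_k$
\ENDFOR
\STATE \textbf{Output:} $y_k$.
\end{algorithmic}
\end{algorithm}

Each iteration averages the update of Lemma~\ref{lem:step} with the previous point $v_{k-1}$.

\begin{lemma}\label{lem:lazy}
Assume~\eqref{eq:mono}. Let $w_k=(y_k-(1-\tau_k)y_{k-1})/\tau_k$ and $\delta_k=(1-\tau_k)(\gamma_{k-1}-\mu_k)$. Then $\delta_k\ge0$ and
\[
\gamma_k=\mu_k+\delta_k,\qquad \gamma_kv_k=\mu_kw_k+\delta_kv_{k-1}.
\]
\end{lemma}
\begin{proof}
The first identity restates the update of $\gamma_k$. With~\eqref{eq:mono}, it gives $\delta_k\ge0$ and $\gamma_k\ge\mu_k$ by induction. For the second, use $\mu_k=\tau_k^2$ and $(1+\tau_k)x_k=y_{k-1}+\tau_kv_{k-1}$ to get
\[
\gamma_kv_k-\delta_kv_{k-1}=\tau_k\big[(1-\tau_k)\tau_kv_{k-1}-(1-\tau_k^2)x_k+y_k\big]=\tau_k\big[y_k-(1-\tau_k)y_{k-1}\big].\qedhere
\]
\end{proof}

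In \cite{BA19}, each overestimate adds an error term proportional to $(\mu_k-\mu)\|x_k-x^*\|^2$, and~\eqref{eq:old} serves to sum these terms. Lemmas~\ref{lem:step} and~\ref{lem:lazy} give a bound that has no such terms and requires no precision.

\begin{proposition}\label{prop:prod}
Assume~\eqref{eq:mono} and let $C_0=2(f(x_0)-f^*)+\mu_0\|x_0-x^*\|^2$. For all $k\ge0$, Algorithm~\ref{alg:adapt} satisfies
\[
f(y_k)-f^*\le5C_0\prod_{i=1}^k\rho(\mu_i).
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{ap:prod}.
\end{proof}

Since $\rho\le1-q$, convergence is always linear. The factors $r(\mu_i)^2$ in this product are unavoidable.

\begin{lemma}\label{lem:lower}
Assume~\eqref{eq:mono}, and take $n=1$, $h(x)=\frac\mu2x^2$, $\psi=0$ and $x_0=1$. Then Algorithm~\ref{alg:adapt} satisfies $y_k\ge\prod_{i=1}^kr(\mu_i)$ for all $k$.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:lower}.
\end{proof}

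The two bounds together give our main result.

\begin{proposition}\label{prop:main}
Fix $\mu$, $L$ and a sequence satisfying~\eqref{eq:mono}. On every problem~\eqref{eq:pb} and for all $k\ge0$, Algorithm~\ref{alg:adapt} satisfies
\begin{equation}\label{eq:main}
f(y_k)-f^*\le5C_0\,\exp\bigg(\frac3{\sqrt L}\sum_{i=1}^k\big(\sqrt{\mu_i}-\sqrt{\bar\mu}\big)_+\bigg)\bigg(1-\sqrt{\frac\mu L}\bigg)^k .
\end{equation}
Moreover, the rate~\eqref{eq:fast} holds for every problem and every starting point if and only if
\begin{equation}\label{eq:iff}
\sum_{k\ge1}(\mu_k-\bar\mu)_+<\infty .
\end{equation}
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:r}(ii), $\rho(m)\le1-\sigma$ for $m\le\bar\mu$, and $\rho(m)=r(m)^2$ for $m>\bar\mu$. Proposition~\ref{prop:prod} and Lemma~\ref{lem:r}(iii) then give~\eqref{eq:main}. The exponential factor is bounded under~\eqref{eq:iff}.

If~\eqref{eq:iff} fails, then $\mu_k>\bar\mu$ for all $k$, by monotonicity. On the problem of Lemma~\ref{lem:lower}, Lemma~\ref{lem:r}(iii) gives
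\[
\frac{f(y_k)-f^*}{(1-\sigma)^k}\ge\frac\mu2\exp\Big(c_1\sum_{i=1}^k(\mu_i-\bar\mu)\Big)\longrightarrow\infty .\qedhere
\]
\end{proof}

Condition~\eqref{eq:old} implies $\tau_i-\sigma\le(\tau_i^2-\sigma^2)/(2\sigma)\le1/(6(i+1)^2)$, so the exponential factor in~\eqref{eq:main} is then at most $e^{1/2}$. We thus recover the rate of \cite{BA19} with their constant, up to an absolute factor. Condition~\eqref{eq:iff} holds for every sequence whose limit is at most $\frac{25}{16}\mu$, however slowly it converges. Summability plays a role only when the limit is exactly $\bar\mu$.

\subsection{APG with Arbitrary Estimates}
We turn to the momentum form, Algorithm~\ref{alg:mom}. This is Algorithm 4 of \cite{BA19}, run with a general sequence of estimates. The estimates may now oscillate and may fall below $\mu$.

\begin{algorithm}[h]
\caption{APG with estimated momentum}\label{alg:mom}
\begin{algorithmic}
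\STATE \textbf{Input:} $x_0$, $L$, $(\mu_k)_{k\ge1}$. Set $y_{-1}=y_0=x_0$.
\FOR{$k\ge1$}
\STATE $\beta_k=(1-\tau_k)/(1+\tau_k)$, where $\tau_k=\sqrt{\mu_k/L}$
\STATE $x_k=y_{k-1}+\beta_k(y_{k-1}-y_{k-2})$
\STATE $y_k=T_L(x_k)$
\ENDFOR
\STATE \textbf{Output:} $y_k$.
\end{algorithmic}
\end{algorithm}

A rate for each constant momentum does not imply a rate under switching. We therefore build a potential that depends on a target factor $\theta$ and not on the estimates.

\begin{lemma}\label{lem:common}
Let $\alpha\in[q,1)$, $\theta=1-\alpha$, $c=1-q/\alpha$ and $t=c/\sqrt\theta$. Suppose that $t<1$, and set
\[
\nu=\alpha\theta(1-t),\qquad e_k=\frac{(1-q)\beta_k-\theta c}{\theta(1-t)},\qquad
K_\alpha=\max\Big\{1,\;q+\frac{q\theta^2}\nu\Big\}\Big(1+\frac{\alpha^2+\nu}q\Big).
\]
For any sequence of estimates, Algorithm~\ref{alg:mom} satisfies
\[
f(y_k)-f^*\le K_\alpha\,\theta^k\,\big(f(x_0)-f^*\big)\prod_{i=1}^k\big(1+(1-t)(e_i^2-1)_+\big).
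\]
If $q\le\alpha\le\sigma$, then $t<1$ automatically and $K_\alpha\le5$.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:common}.
\end{proof}

The estimates with $|e_k|\le1$ form an interval. Computing it gives the following bound.

\begin{proposition}\label{prop:window}
Let $M\in[\mu,L]$ and let $(\mu_k)$ be any sequence in $[\frac9{16}\mu,M]$. For all $k\ge0$, Algorithm~\ref{alg:mom} satisfies
\[
f(y_k)-f^*\le5\,\big(f(x_0)-f^*\big)\times
\begin{cases}
\big(1-\sqrt{\mu/L}\big)^k&\text{if }M\le\bar\mu,\\[2pt]
r(M)^{2k}&\text{if }M\ge\bar\mu .
\end{cases}
\]
Conversely, for $h(x)=\frac\mu2x^2$, $\psi=0$ and $\mu_k\equiv M$, we have $f(y_k)-f^*\ge r(M)^{2k}(f(x_0)-f^*)$ for all $k$.
\end{proposition}
\begin{proof}
See Appendix~\ref{ap:window}.
\end{proof}

When $\sqrt{\mu L}\ge\bar\mu$, the choice $M=\sqrt{\mu L}$ gives the exact rate in the setting of \cite[Lemma 8]{BTA20}, and extends it to composite problems. The criterion of Proposition~\ref{prop:main} also carries over.

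\begin{corollary}\label{cor:iff}
For any sequence in $[\mu,L]$ satisfying~\eqref{eq:iff}, Algorithm~\ref{alg:mom} has the rate~\eqref{eq:fast} on every problem. For nonincreasing sequences in $[\mu,L]$, condition~\eqref{eq:iff} is also necessary.
\end{corollary}
\begin{proof}
See Appendix~\ref{ap:window}.
\end{proof}

Finally, we consider a general interval of relative errors. Given $0<a\le1\le b$, call $R>0$ \emph{admissible} if there are $K$ and $q_0>0$ such that Algorithm~\ref{alg:mom} satisfies
\[
f(y_k)-f^*\le K\big(1-R\sqrt{\mu/L}\big)^k\big(f(x_0)-f^*\big)
\]
for all $k$, all problems with $\mu/L\le q_0$, all starting points and all sequences in $[a^2\mu,b^2\mu]$.

\begin{proposition}\label{prop:exponent}
The supremum of the admissible exponents is
\[
\min\Big\{\frac{4a}3,\;2\big(b-\sqrt{b^2-1}\big)\Big\}.
\]
The exponent $R=1$ is admissible if and only if $a^2\ge\frac9{16}$ and $b^2\le\frac{25}{16}$.
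\end{proposition}
\begin{proof}
See Appendix~\ref{ap:exponent}.
\end{proof}

The two terms are the exponents of \cite{ADR22,DSZ23} for constant friction, evaluated at the two ends of the interval. The case $a=b=1$ agrees with \cite{Gan22,PS26}. The new information is that, to leading order, arbitrary switching costs nothing more than staying at the worse endpoint.

\section{Polyak Estimates of the Strong Convexity Parameter}
Suppose now that $f^*$ is known. Starting from any $\mu_0\in[\mu,L]$, for example $\mu_0=L$, define
\begin{equation}\label{eq:polyak}
\hat\mu(y)=L\,\frac{f(y)-f_L(y)}{f(y)-f^*},\qquad \mu_k=\min\{\mu_{k-1},\hat\mu(y_{k-1})\},
\end{equation}
and stop if an iterate $y_k$ is optimal. For $\psi=0$, this is the estimate $\|\nabla h(y)\|^2/(2(h(y)-f^*))$ of \cite{BA19}. For general $\psi$, it is the proximal Polyak--\L ojasiewicz ratio of \cite{KNS16}; see also the proximal variant in \cite{BTA20}. We recall why it is an upper estimate.

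\begin{lemma}
For every $y\in\dom\psi$ other than $x^*$, we have $\hat\mu(y)\ge\mu$.
\end{lemma}
\begin{proof}
Evaluate the objective of~\eqref{eq:T} at $y+q(x^*-y)$. Convexity of $\psi$ and strong convexity of $h$ give $f_L(y)\le(1-q)f(y)+qf^*$.
\end{proof}

Hence~\eqref{eq:polyak} satisfies~\eqref{eq:mono}, and $\mu_k$ decreases to a limit $\mu_\infty\ge\mu$. By Proposition~\ref{prop:main} and Corollary~\ref{cor:iff}, a single iterate with $\hat\mu(y_j)\le\bar\mu$ ensures~\eqref{eq:fast}. Such an iterate need not exist, because the curvature near $x^*$ can be much larger than $\mu$. Under the following regularity condition, the rate holds in either case.

\begin{assumption}\label{as}
The gradient $\nabla h$ is differentiable at $x^*$. There is a linear subspace $E$ such that $\psi$ is affine on $x^*+E$ near $x^*$, and $T_L(x)\in x^*+E$ for all $x$ near $x^*$.
\end{assumption}

The second condition holds with $E=\reals^n$ when $\psi=0$. For $\psi=\lambda\|\cdot\|_1$, it holds if $|\partial_ih(x^*)|<\lambda$ whenever $x_i^*=0$. In that case $E$ consists of the vectors that vanish outside the support of $x^*$.

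\begin{proposition}\label{prop:polyak}
Under Assumption~\ref{as}, run Algorithm~\ref{alg:adapt} or Algorithm~\ref{alg:mom} from any $x_0\in\dom\psi$ with the estimates~\eqref{eq:polyak}. Either some $y_k$ is optimal, or
\[
\limsup_{k\to\infty}\big(f(y_k)-f^*\big)^{1/k}\le\bigg(1-\sqrt{\frac{\mu_\infty}L}\bigg)^2\le\bigg(1-\sqrt{\frac\mu L}\bigg)^2 .
\]
In particular,~\eqref{eq:fast} holds.
\end{proposition}
\begin{proof}
See Appendix~\ref{ap:polyak}.
\end{proof}

The proof makes rigorous a mechanism described on quadratics in \cite{BA19}: a slow component would eventually dominate the iterates and push the estimate below its own limit. The local result of \cite{CLW25} uses the same mechanism for a secant estimate. It assumes $\psi=0$, a Lipschitz Hessian and conditions on the trajectory, and it loses a constant factor in the condition number. Unlike the bounds of Section 2, Proposition~\ref{prop:polyak} is asymptotic. The constant it gives in~\eqref{eq:fast} depends on the problem, and we do not claim a uniform bound at this rate for the estimates~\eqref{eq:polyak}.

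\appendix
\section{Useful Lemmas}\label{ap:useful}
We use two classical results.

\begin{lemma}[{\cite[Lemma 2.3]{BT09}}]\label{lem:BT}
Let $H$ be convex and $1$-smooth, and let $z^+$ minimize $\psi+\frac12\|\cdot-(z-\nabla H(z))\|^2$. For all $u\in\reals^n$,
\[
(H+\psi)(z^+)+\tfrac12\|z^+-u\|^2\le(H+\psi)(u)+\tfrac12\|z-u\|^2 .
\]
\end{lemma}

\begin{lemma}[Convergence of one-step methods \cite{Hen62}]\label{lem:ode}
Let $\Phi:\reals^d\times[0,1]\to\reals^d$ be continuous, and Lipschitz in its first argument uniformly in the second. Fix $z_0$ and let $z_{k+1}=z_k+\sigma\Phi(z_k,\sigma)$. For each $s\ge0$, we have $z_{\lfloor s/\sigma\rfloor}\to Z(s)$ as $\sigma\to0$, where $\dot Z=\Phi(Z,0)$ and $Z(0)=z_0$.
\end{lemma}

We also record the link with the original formulation of AdaptAPG.

\begin{lemma}
Algorithm~\ref{alg:adapt} generates the same points as Algorithm 3 of \cite{BA19}.
\end{lemma}
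\begin{proof}
That algorithm uses weights with $A_0=1$, $A_k=A_{k-1}+a_k$ and $a_k/A_k=\sqrt{\mu_k/L}$. It has the same updates of $x_k$ and $y_k$. Its point $v_k$ minimizes a quadratic $\phi_k$, given up to additive constants by
\[
\phi_0(x)=\tfrac{\mu_0}2\|x-x_0\|^2,\qquad
\phi_k(x)=\phi_{k-1}(x)+a_k\big(g_L(x_k)^Tx+\tfrac{\mu_k}2\|x-x_k\|^2\big).
\]
By induction, $\nabla\phi_k(x)=A_k\gamma_k(x-v_k)$, with $\gamma_k$ and $v_k$ as in Algorithm~\ref{alg:adapt}.
\end{proof}

\section{Proofs of the Lemmas and Propositions}

\subsection{Proof of Lemma~\ref{lem:dil}}\label{ap:dil}
The function $h_0$ is convex and $(1-q)$-smooth, with minimum $h_0(0)=0$. So $H(y)=(1-q)h_0(y/(1-q))$ is convex, $1$-smooth and nonnegative, and $F=H+\psi\ge0$. Convexity and $h_0(0)=0$ give $h_0\le H$, which is the last inequality in~\eqref{eq:sandwich}.

Next, evaluate the quadratic upper bound on $h_0$ around $y$ at the points $y/(1-q)$ and $0$:
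\begin{align*}
H(y)&\le(1-q)h_0(y)+q\nabla h_0(y)^Ty+\tfrac{q^2}2\|y\|^2,\\
0&\le h_0(y)-\nabla h_0(y)^Ty+\tfrac{1-q}2\|y\|^2 .
\end{align*}
Adding $q$ times the second line to the first gives $H\le h$, hence $F\le f$.

For $z=(1-q)x$, we have $z-\nabla H(z)=(1-q)x-\nabla h_0(x)=x-\nabla h(x)$. The point $z^+$ of Lemma~\ref{lem:BT} is therefore $T_L(x)$. Take $u=\theta y$ in that lemma. Since $F$ is convex and $F(0)=0$, we have $F(\theta y)\le\theta F(y)$, and~\eqref{eq:descent} follows.\qed

\subsection{Proof of Lemma~\ref{lem:r}}\label{ap:r}
Note that $p'(t)=1-q/(1-t)^2$ vanishes at $1-\sigma$ and is negative on $(1-\sigma,1)$.

(i) Write $r=r(m)$, $\beta=\beta(m)$ and $r_-=(1-q)(1-\zeta)/(1+\tau)$. Then
\begin{equation}\label{eq:roots}
r+r_-=(1-q)(1+\beta),\qquad r\,r_-=(1-q)\beta ,
\end{equation}
so $(1-r)(1-r_-)=q$. Since $0\le r_-\le r$ and $r_-<1$, it follows that $q\le1-r\le\sigma$. Substituting $r_-=1-q/(1-r)$ in~\eqref{eq:roots} gives $p(r)=(1-q)\beta$. On $(\mu,L]$ the function $r$ is smooth, and $p'(r)r'=(1-q)\beta'<0$. Hence $r'>0$ there.

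(ii) We have $\omega\in(1-\sigma,1)$ and $1-\omega=\sigma/(1+\omega)$. Thus
\[
p(\omega)=\omega\big(1-\sigma(1+\omega)\big)=\omega^2(\omega-\sigma),\qquad 1-q=\omega^2(1+\sigma).
\]
By (i), $r(m)\le\omega$ is equivalent to $\beta(m)\ge(\omega-\sigma)/(1+\sigma)$, that is, to
\[
\tau\le\frac{1+2\sigma-\omega}{1+\omega}=\sigma\Big(\frac2{1+\omega}+\frac1{(1+\omega)^2}\Big)=\sqrt{\bar\mu/L}.
\]
The cases of equality correspond as well. The factor multiplying $\sigma$ exceeds $5/4$ because $\omega<1$.

(iii) We may assume $\bar\mu\le L$, so that $r(\bar\mu)=\omega$. The lower bound holds because $(\log r)'$ is continuous and positive on $[\bar\mu,L]$. For the upper bound, differentiate~\eqref{eq:r} with respect to $\tau$:
\[
\frac{d\log r}{d\tau}=\frac{\tau}{\zeta\,r\,(1+\tau)}-\frac1{1+\tau}.
\]
On $[\bar\mu,L]$ we have $\zeta^2\ge\tau^2-q\ge\frac9{25}\tau^2$. Also $\omega=r(\bar\mu)\le1-q=\omega^2(1+\sigma)$, so $r(1+\tau)\ge\omega(1+\sigma)\ge1$. The derivative is thus at most $\frac53-\frac12<\frac32$. Integrating from $\sqrt{\bar\mu/L}$ gives the claim.\qed

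\subsection{Proof of Proposition~\ref{prop:prod}}\label{ap:prod}
Let $\zeta_k$ be the value of $\zeta$ at $m=\mu_k$, and set
\[
V_k=(1+\zeta_k^2)F(y_k)+\frac{\zeta_k^2}2\|y_k\|^2+\frac{\gamma_k}2\|v_k\|^2 .
\]
By Lemma~\ref{lem:lazy} and convexity, $\gamma_k\|v_k\|^2\le\mu_k\|w_k\|^2+\delta_k\|v_{k-1}\|^2$. Therefore
\begin{align}
V_k&\le W_{\mu_k}(y_k,w_k)+\frac{\delta_k}2\|v_{k-1}\|^2\notag\\
&\le\rho(\mu_k)\Big[W_{\mu_k}(y_{k-1},v_{k-1})+\frac{\gamma_{k-1}-\mu_k}2\|v_{k-1}\|^2\Big]\le\rho(\mu_k)V_{k-1}.\label{eq:chain}
\end{align}
The second inequality uses Lemma~\ref{lem:step}, $\gamma_{k-1}\ge\mu_k$ and $1-\tau_k\le\rho(\mu_k)$. The third uses $\zeta_k\le\zeta_{k-1}$ and $F\ge0$.

Since $\zeta_0^2\le\mu_0\le1$, inequality~\eqref{eq:sandwich} gives $V_0\le C_0$. Let $B_k=C_0\prod_{i=1}^k\rho(\mu_i)$. By~\eqref{eq:chain}, $F(y_k)\le V_k\le B_k$ for $k\ge0$, and for $k\ge1$
\[
\tfrac12\|y_k-(1-\tau_k)y_{k-1}\|^2\le W_{\mu_k}(y_k,w_k)\le B_k .
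\]

We show by induction that $\sigma\|y_k\|\le2\sqrt{2B_k}$. This holds at $k=0$, since $q\|x_0\|^2\le C_0$. The number $1-\tau_k$ is at most both $1-\sigma$ and $\rho(\mu_k)$, so $1-\tau_k\le(1-\sigma/2)\sqrt{\rho(\mu_k)}$. The claim at rank $k-1$ then gives
\[
\sigma\|y_k\|\le(1-\tau_k)\sigma\|y_{k-1}\|+\sigma\sqrt{2B_k}\le(2-\sigma)\sqrt{2B_k}+\sigma\sqrt{2B_k},
\]
as required. Finally, $f(y_k)\le F(y_k)+\frac q2\|y_k\|^2\le5B_k$ by~\eqref{eq:sandwich}.\qed

\subsection{Proof of Lemma~\ref{lem:lower}}\label{ap:lower}
Let $\pi_k=\prod_{i=1}^kr(\mu_i)$ and $\eta_k=\zeta_k/\tau_k$. As $\eta_k^2=(1-\mu/\mu_k)/(1-q)$, the sequence $(\eta_k)$ is nonincreasing and lies in $[0,1]$. We prove by induction that
\[
y_k\ge\pi_k,\qquad v_k\ge\eta_k\pi_k .
\]
This is true for $k=0$. If it holds at rank $k-1$, then $\tau_kv_{k-1}\ge\zeta_k\pi_{k-1}$. On this problem $y_k=(1-q)x_k$, so~\eqref{eq:lin} with $m=\mu_k$ gives
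\[
y_k\ge\ell(1+\zeta_k)\pi_{k-1}=\pi_k,\qquad \tau_kw_k\ge\ell(\zeta_k+\zeta_k^2)\pi_{k-1}=\zeta_k\pi_k .
\]
Since $\pi_k\le\pi_{k-1}$, both $w_k$ and $v_{k-1}$ are at least $\eta_k\pi_k$. By Lemma~\ref{lem:lazy}, $v_k$ is a convex combination of these two numbers.\qed

\subsection{Proof of Lemma~\ref{lem:common}}\label{ap:common}
Let $u_k=y_k-y_{k-1}$ and $d_k=y_k-\theta y_{k-1}=\alpha y_k+\theta u_k$, and set
\[
V_k=F(y_k)+\tfrac12\|d_k\|^2+\tfrac\nu2\|y_{k-1}\|^2 .
\]
By~\eqref{eq:descent},
\begin{equation}\label{eq:Vstep}
V_{k+1}\le\theta F(y_k)+\tfrac12\|(1-q)x_{k+1}-\theta y_k\|^2+\tfrac\nu2\|y_k\|^2 .
\end{equation}
Since $c\alpha=\alpha-q$, we have
\[
(1-q)x_{k+1}-\theta y_k=(\alpha-q)y_k+(1-q)\beta_{k+1}u_k=t\sqrt\theta\,d_k+(1-t)e_{k+1}\theta u_k .
\]
Let $\Lambda=1+(1-t)(e_{k+1}^2-1)_+$, so that $\Lambda\ge1$ and $\Lambda\ge t+(1-t)e_{k+1}^2$. The Cauchy--Schwarz inequality with weights $t$ and $1-t$ gives
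\[
\|(1-q)x_{k+1}-\theta y_k\|^2+\nu\|y_k\|^2\le\Lambda\theta\Big[t\|d_k\|^2+(1-t)\big(\theta\|u_k\|^2+\alpha\|y_k\|^2\big)\Big].
\]
Expanding the squares shows that
\[
\theta\|u_k\|^2+\alpha\|y_k\|^2=\|d_k\|^2+\alpha\theta\|y_{k-1}\|^2 .
\]
The bracket thus equals $\|d_k\|^2+\nu\|y_{k-1}\|^2$, and~\eqref{eq:Vstep} yields $V_{k+1}\le\Lambda\theta V_k$.

It remains to compare $V_k$ with $f(y_k)$. By~\eqref{eq:sandwich} and $f\ge\frac q2\|\cdot\|^2$, we have $V_0\le(1+(\alpha^2+\nu)/q)f(x_0)$. From $y_k=d_k+\theta y_{k-1}$ we get
\[
\|y_k\|^2\le(1+\theta^2/\nu)\big(\|d_k\|^2+\nu\|y_{k-1}\|^2\big),
\]
so $f(y_k)\le\max\{1,q+q\theta^2/\nu\}V_k$. This proves the bound.

Suppose now that $q\le\alpha\le\sigma$, and let $\chi=\sqrt\theta$. Then $c\le1-\sigma\le\theta<\chi$, so $t<1$. Moreover,
\[
\nu=\alpha\chi(\chi-c)=\chi\Big(q-\frac{\alpha^2}{1+\chi}\Big)\ge\frac{q\theta}{1+\chi},\qquad
\alpha^2+\nu=\chi q+\frac{\alpha^2}{1+\chi}\le\frac32\,q .
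\]
Hence $q+q\theta^2/\nu\le q+2\theta\le2$, and $K_\alpha\le2\cdot\frac52=5$.\qed

\subsection{Proof of Proposition~\ref{prop:window} and Corollary~\ref{cor:iff}}\label{ap:window}
\emph{Upper bound.} Let $\chi=\max\{\omega,r(M)\}$, and apply Lemma~\ref{lem:common} with $\theta=\chi^2$. By Lemma~\ref{lem:r}, $\theta$ is the factor in the statement and $\alpha\in[q,\sigma]$. Thus $K_\alpha\le5$ and $0\le c\le\omega^2$. It suffices to check that $|e_k|\le1$, which reads
\begin{equation}\label{eq:interval}
c\chi(1+\chi)-\chi^2\le(1-q)\beta_k\le\chi\big(\chi-c(1-\chi)\big).
\end{equation}
Since $c=1-q/(1-\chi^2)$, the left side equals $p(\chi)$. By Lemma~\ref{lem:r}(i),
\[
p(\chi)\le p(r(M))=(1-q)\beta(M)\le(1-q)\beta_k .
\]
Since $\chi\ge\omega$ and $0\le c\le\omega^2$, the right side of~\eqref{eq:interval} is at least
\[
\omega\big(\omega-\omega^2(1-\omega)\big)=\omega^2\Big(1-\sigma+\frac\sigma{1+\omega}\Big)\ge\omega^2\Big(1-\frac\sigma2\Big).
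\]
On the other hand, $\tau_k\ge\frac34\sigma$ gives
\[
(1-q)\beta_k\le\omega^2(1+\sigma)\frac{1-3\sigma/4}{1+3\sigma/4}\le\omega^2\Big(1-\frac\sigma2\Big).
\]
The last step is the inequality $1+\frac\sigma4-\frac34\sigma^2\le1+\frac\sigma4-\frac38\sigma^2$. This proves~\eqref{eq:interval}.

\emph{Lower bound.} Take $h(x)=\frac\mu2x^2$, $\psi=0$, $x_0\ne0$ and any nonincreasing sequence in $[\mu,L]$. The ratios $s_k=y_k/y_{k-1}$ satisfy $s_0=1$ and
\[
s_k=(1-q)\big(1+\beta_k-\beta_k/s_{k-1}\big).
\]
The right side is nondecreasing in $s_{k-1}>0$, and by~\eqref{eq:roots} it has the fixed point $r(\mu_k)$. As $r(\mu_k)$ is nonincreasing and less than $1$, induction gives $s_k\ge r(\mu_k)>0$ for $k\ge1$. Hence
\begin{equation}\label{eq:lower2}
f(y_k)-f^*\ge\big(f(x_0)-f^*\big)\prod_{i=1}^kr(\mu_i)^2 .
\end{equation}
Taking $\mu_k\equiv M$ completes the proof of Proposition~\ref{prop:window}.

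\emph{The corollary.} Take $\alpha=\sigma$. Then $e_k^2$ is a Lipschitz function of $\mu_k\in[\mu,L]$, and we have just shown that it is at most $1$ for $\mu_k\le\bar\mu$. So $(e_k^2-1)_+=O((\mu_k-\bar\mu)_+)$, and the product in Lemma~\ref{lem:common} is bounded under~\eqref{eq:iff}. Necessity follows from~\eqref{eq:lower2} and Lemma~\ref{lem:r}(iii), as in Proposition~\ref{prop:main}.\qed

\subsection{Proof of Proposition~\ref{prop:exponent}}\label{ap:exponent}
\emph{Smaller exponents are admissible.} Let $R>0$ be less than the stated minimum. The function $R\mapsto R/4+1/R$ decreases on $(0,2]$ and equals $b$ at $2(b-\sqrt{b^2-1})$. Therefore
\begin{equation}\label{eq:ab}
\tfrac34R<a\le b<\tfrac14R+\tfrac1R,\qquad R<\tfrac43<\sqrt2 .
\end{equation}
Apply Lemma~\ref{lem:common} with $\alpha=R\sigma$, and write $\xi_k=\tau_k/\sigma\in[a,b]$. Then $c=1-\sigma/R$. As $\sigma\to0$, uniformly in $\xi_k$,
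\[
1-t=\Big(\frac1R-\frac R2\Big)\sigma+O(\sigma^2),\qquad
e_k=\frac{R+1/R-2\xi_k}{1/R-R/2}+O(\sigma),\qquad
K_\alpha\to\frac{2+R^2/2}{1-R^2/2}.
\]
By~\eqref{eq:ab}, the leading term of $e_k$ stays in a compact subset of $(-1,1)$. For small $\sigma$ we thus have $\alpha\in[q,1)$, $t<1$ and $|e_k|\le1$, with $K_\alpha$ bounded. So $R$ is admissible.

\emph{The obstruction from overestimates.} Let $R$ be admissible with constant $K$. By~\eqref{eq:r},
\[
r(b^2\mu)^2=1-2\big(b-\sqrt{b^2-1}\big)\sigma+O(\sigma^2).
\]
The lower bound of Proposition~\ref{prop:window} forces $r(b^2\mu)^2\le1-R\sigma$ for small $\sigma$. Hence $R\le2(b-\sqrt{b^2-1})$.

\emph{The obstruction from underestimates.} We use a smoothed multiple of $|x|$, a classical slow example for weakly damped dynamics \cite{AAD18}. In this step we do not normalize. For $N\ge1$, take $\psi=0$, $x_0=1$ and
\[
h(x)=\tfrac12x^2+\phi(x),\qquad\phi(x)=\sqrt{1+N^2x^2}-1 .
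\]
Take $\mu=1$, $\mu_k\equiv a^2$ and $L=\sigma^{-2}\ge1+N^2$. With $u_k=(y_k-y_{k-1})/\sigma$ and $\beta=1-2a\sigma/(1+a\sigma)$, Algorithm~\ref{alg:mom} reads
\[
u_{k+1}=\beta u_k-\sigma h'(y_k+\sigma\beta u_k),\qquad y_{k+1}=y_k+\sigma u_{k+1}.
\]
For fixed $N$, Lemma~\ref{lem:ode} gives $y_{\lfloor s/\sigma\rfloor}\to X(s)$ as $\sigma\to0$, where
\[
\ddot X+2a\dot X+h'(X)=0,\qquad X(0)=1,\quad\dot X(0)=0 .
\]
Since $h(1)\le N+1$, admissibility implies
\begin{equation}\label{eq:odeup}
h(X(s))\le K(N+1)e^{-Rs}\qquad\text{for all }s\ge0\text{ and }N\ge1 .
\end{equation}

The energy $h(X)+\frac12\dot X^2$ is nonincreasing, so $|X|\le1$. Let $\lambda=4a/3$ and $\nu=1-\lambda^2/2\in(0,1)$, and set
\[
D=\dot X+\lambda X,\qquad W=\phi(X)+\tfrac12D^2+\tfrac\nu2X^2 .
\]
Then $\dot D=-\frac\lambda2D-\nu X-\phi'(X)$. Using $x\phi'(x)\le\phi(x)+1$, we obtain
\[
\dot W=-\lambda\big(X\phi'(X)+\tfrac12D^2+\nu X^2\big)\ge-\lambda(W+2).
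\]
Hence $W(s)+2\ge Ne^{-\lambda s}$. For any $S\ge0$, the mean value theorem gives $s\in[S,S+1]$ with $|\dot X(s)|\le2$. At this time $\frac12D^2+\frac\nu2X^2\le7$, so~\eqref{eq:odeup} yields
\[
Ne^{-\lambda(S+1)}-9\le\phi(X(s))\le K(N+1)e^{-RS}.
\]
Divide by $N$, let $N\to\infty$, and then let $S\to\infty$. This gives $R\le\lambda=4a/3$.

For $R=1$, the two obstructions require $a\ge\frac34$ and $b\le\frac54$. These conditions are sufficient by Proposition~\ref{prop:window}.\qed

\subsection{Proof of Proposition~\ref{prop:polyak}}\label{ap:polyak}
Assume that no $y_k$ is optimal, and let $\tau=\sqrt{\mu_\infty}$. We linearize the iteration and use an invariant cone argument of Poincar\'e--Perron type, see e.g.\ \cite{Pit02}.

\emph{Step 1: the problem near $0$.} Let $A=\nabla^2h(0)$, let $P$ be the orthogonal projector on $E$, and let $A_E$ be the restriction of $PA$ to $E$. The operator $A_E$ is symmetric with spectrum in $[q,1]$. The function $\psi$ is nonnegative, vanishes at $0$, and is affine on $E$ near $0$. It therefore vanishes on $E$ near $0$.

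The map $T_L$ is continuous and fixes $0$. For small $x$, the point $T_L(x)$ is thus a local minimizer over $E$ of the distance to $x-\nabla h(x)$. Hence
\[
T_L(x)=P(x-\nabla h(x))=Jx+o(\|x\|),\qquad J=P(I-A).
\]
For small $y\in E\setminus\{0\}$, it follows that $f(y)=h(y)$ and $f(y)-f_L(y)=\frac12\|P\nabla h(y)\|^2$. Consequently
\begin{equation}\label{eq:ray}
\hat\mu(y)=\frac{\|A_Ey\|^2}{y^TA_Ey}+o(1)\qquad\text{as }y\to0\text{ in }E .
\end{equation}

\emph{Step 2: the limiting iteration.} For Algorithm~\ref{alg:mom}, define $v_k=(y_k-(1-\tau_{k+1})y_{k-1})/\tau_{k+1}$. In both algorithms we then have $x_k=(y_{k-1}+\tau_kv_{k-1})/(1+\tau_k)$. The state $z_k=(y_k,v_k)$ tends to $0$, by Appendix~\ref{ap:prod} for Algorithm~\ref{alg:adapt} and by Proposition~\ref{prop:window} for Algorithm~\ref{alg:mom}. In particular, $y_k\in E$ for large $k$.

In Algorithm~\ref{alg:adapt}, $\gamma_k\to\mu_\infty$ because $\tau_k\ge\sigma$. So $\delta_k\to0$ in Lemma~\ref{lem:lazy}. For both algorithms, we conclude that $z_k=Gz_{k-1}+o(\|z_{k-1}\|)$, where
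\[
G(y,v)=\Big(y',\;\frac{y'-(1-\tau)y}\tau\Big),\qquad y'=J\,\frac{y+\tau v}{1+\tau}.
\]

\emph{Step 3: the spectrum of $G$.} The space $E\times E$ is invariant under $G$. The map induced on the quotient is nilpotent, because $J$ maps into $E$. On $E\times E$, each vector of an eigenbasis of $A_E$, with eigenvalue $\lambda$, gives a block
\[
\begin{pmatrix}\ell&\ell\tau\\(\ell-1+\tau)/\tau&\ell\end{pmatrix},\qquad\ell=\frac{1-\lambda}{1+\tau}.
\]
This block has determinant $\ell(1-\tau)$ and eigenvalues $\ell\pm\sqrt{\ell(\ell-1+\tau)}$.

If $\lambda\ge\mu_\infty$, then $\ell\le1-\tau$, and both eigenvalues have modulus $\sqrt{\ell(1-\tau)}\le1-\tau$. If $\lambda<\mu_\infty$, then $\ell>1-\tau$. In this case one eigenvalue lies in $[0,1-\tau]$ and the other exceeds $1-\tau$. The eigenvector of the latter has a nonzero first coordinate, since $\ell\tau\ne0$.

We obtain an invariant splitting $\reals^{2n}=\mathcal U\oplus\mathcal S$. On $\mathcal S$, the spectral radius of $G$ is at most $1-\tau$. On $\mathcal U$, the map $G$ is diagonalizable with real eigenvalues greater than $1-\tau$. Moreover, $(y,v)\mapsto y$ maps $\mathcal U$ injectively into the span $E_-$ of the eigenvectors of $A_E$ with eigenvalue less than $\mu_\infty$.

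\emph{Step 4: the slow components cannot dominate.} Take any $\varrho_1>1-\tau$ close enough to $1-\tau$. There are $\varrho_2>\varrho_1$ and norms on $\mathcal S$ and $\mathcal U$ such that $|Gz|\le\varrho_1|z|$ on $\mathcal S$ and $|Gz|\ge\varrho_2|z|$ on $\mathcal U$. Let $a_k$ and $b_k$ be the norms of the components of $z_k$ in $\mathcal U$ and $\mathcal S$ respectively. For some nonnegative $\varepsilon_k\to0$,
\[
a_k\ge\varrho_2a_{k-1}-\varepsilon_k(a_{k-1}+b_{k-1}),\qquad
b_k\le\varrho_1b_{k-1}+\varepsilon_k(a_{k-1}+b_{k-1}).
\]
Choose $k_0$ such that $4\varepsilon_k<\varrho_2-\varrho_1$ for all $k\ge k_0$. Suppose that $b_{k-1}<a_{k-1}$ for some $k\ge k_0$. Then
\[
\frac{b_k}{a_k}\le\frac{\varrho_1\,b_{k-1}/a_{k-1}+2\varepsilon_k}{\varrho_2-2\varepsilon_k}<1 .
\]
This inequality then holds at all later indices, and taking upper limits gives $b_k/a_k\to0$. By the injectivity in Step 3, $y_k=y_k^-+o(\|y_k^-\|)$ with $y_k^-\in E_-\setminus\{0\}$. By~\eqref{eq:ray}, $\limsup\hat\mu(y_k)$ is at most the largest eigenvalue of $A_E$ on $E_-$, which is less than $\mu_\infty$. This contradicts $\hat\mu(y_k)\ge\mu_{k+1}\ge\mu_\infty$.

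Therefore $a_k\le b_k$ and $b_k\le(\varrho_1+2\varepsilon_k)b_{k-1}$ for all $k\ge k_0$, so $\limsup\|z_k\|^{1/k}\le\varrho_1$. For large $k$ we have $f(y_k)=h(y_k)\le\frac12\|y_k\|^2$. Letting $\varrho_1$ decrease to $1-\tau$ proves the proposition.\qed

\end{document}
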